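\documentclass{elsarticle}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\Nim}{\operatorname{Nim}}
\begin{document}
\begin{frontmatter}
\title{Combining the Winners of Poset Games Without Copying Them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a poset game, a move deletes a vertex of a finite poset along with everything above it, and a player with no move loses. Kalinich showed how to take the NOT and the AND of poset games without solving them. These constructions duplicate their inputs, so the blowup is exponential in the depth of a formula. We show that no duplication is needed when a bound on the size of the games is known. Let $f$ be a Boolean function of $n$ variables with a circuit of size $s$. We build a poset containing one copy of each of $n$ unknown games of size at most $g$, whose winner is $f$ of their winners. It has $L+O(s+n+\log g)$ other vertices, where $L$ is the least power of two with $L\ge g+3$. We prove that $g-n+1$ other vertices are necessary unless $f$ is OR or the constant $1$. For every other fixed $f$, the leading term is therefore optimal when $g+3$ is a power of two, and is always within a factor of two. For the worst $f$, the optimum is $\Theta(g+2^{n/2})$. When no bound on the size is known, two copies of each game suffice for every $f$, and we determine exactly when fewer will do.
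\end{abstract}
\end{frontmatter}

\section{Introduction}

\subsection{Definition of a Gadget}

All posets in this paper are finite. In the game on a poset $P$, two players alternately choose a remaining vertex and remove it together with all greater vertices. The \emph{positions} of $P$ are its down-sets, and the positions one move away from $X$ are the \emph{options} of $X$. A game is \emph{winning} if the first player can force the last move, and \emph{losing} otherwise. The empty game is losing.

A \emph{gadget} is a poset $C$ in which some vertices are marked with numbers from $1$ to $n$. Given poset games $G_1,\dots,G_n$, we form $C[G_1,\dots,G_n]$ by replacing each vertex marked $j$ with a copy of $G_j$. Every vertex of the copy inherits the relations of the marked vertex. The \emph{overhead} of $C$ is its number of unmarked vertices, and $C$ is a \emph{one-copy gadget} if each mark occurs exactly once.

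Throughout, $x_j=1$ if $G_j$ is winning and $x_j=0$ if it is losing. We say that $C$ \emph{computes} $f\colon\{0,1\}^n\to\{0,1\}$ \emph{up to size $g$} if, whenever each $G_j$ has at most $g$ vertices, $C[G_1,\dots,G_n]$ is winning exactly when $f(x)=1$. We always assume $n,g\ge1$.

\subsection{Sums and Nim-Values}

The nim-value $\Nim(G)$ is the least natural number that is not the value of an option of $G$. It is $0$ exactly when $G$ is losing, and it is at most the number of vertices of $G$. We write $A+B$ for two games side by side. By the theorem of Sprague \cite{Sprague} and Grundy \cite{Grundy}, $\Nim(A+B)=\Nim(A)\oplus\Nim(B)$, where $\oplus$ is binary addition without carries.

We write $A:B$ for the poset in which all of $B$ lies above all of $A$. If $e_0<e_1<\cdots$ are the natural numbers that are not values of options of $A$, then
\begin{equation}\label{colon}
\Nim(A:B)=e_{\Nim(B)}.
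\end{equation}
See \cite{DT} or \cite[Section 2.2]{GT}. In particular, $A:B$ is winning exactly when $A$ or $B$ is, so OR has a one-copy gadget with no overhead.

The \emph{tower} $T_m$ is a chain of $m$ vertices, and $\Nim(T_m:G)=m+\Nim(G)$. A single vertex placed above a nonempty antichain will be called a \emph{cap}. A capped antichain has value $2$, since its options are antichains of both parities.

\subsection{Boolean Operations on Poset Games}

In 2011, Kalinich \cite{Kalinich} gave a gadget for NOT that uses two copies of its input and has overhead $\Theta(g)$. The stated bound on the total size is $26g$. Together with OR, it evaluates any Boolean formula, with a blowup exponential in the depth. Fenner and Rogers \cite{FR} survey this and later work.

In 2012, Grier \cite{Grier} proved that deciding the winner of a poset game is PSPACE-complete, and Hashimoto \cite{Hashimoto} has recently extended this to posets with two levels. It follows that the result of applying a circuit to poset games can be turned into one poset game in polynomial time. That route re-encodes the inputs with a polynomial blowup, and it does not produce a gadget. Substitution into a poset was studied by Clow and Finbow \cite{CF} and by Gavrilovi\'c and Thumm \cite{GT}, who show that only the values of the options of the inputs matter.

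We ask how small a gadget can be. Our main result, Theorem~\ref{main}, is that one copy of each input is enough for every Boolean function, however often a circuit reads that input. The overhead is additive, and the size $g$ is paid for only once for all $n$ games. Theorem~\ref{lower} shows that this payment is unavoidable unless the function is OR or the constant $1$. Theorem~\ref{two} finds the exact number of copies needed by a gadget that must work for all sizes.

\section{Bounding the Overhead from Below}

\subsection{Chains in Losing Games}

Our lower bound in terms of $g$ comes from counting winning replies. The argument is a relative of strategy stealing in Chomp \cite{Gale} and of the bounds on chain lengths used by Byrnes \cite{Byrnes}.

\begin{lem}\label{chain}
No chain in a losing poset game contains more than half of the vertices.
\end{lem}

\begin{proof}
For each vertex $c$ of the chain, fix a winning reply $r(c)$ to the opening move $c$, and let $X_c$ be the losing position after these two moves. We cannot have $r(c)\ge c$, since such vertices are gone. We cannot have $r(c)<c$, since then the opening move $r(c)$ would reach $X_c$ and win. So $r(c)$ is incomparable to $c$ and lies outside the chain.

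Suppose that $c<c'$ and $r(c)=r(c')$. Then $c$ is still present in $X_{c'}$, and choosing it leads to $X_c$. This is a move between two losing positions, which is impossible. So $r$ maps the chain injectively into its complement.
\end{proof}

This already settles the best constant for NOT. By (\ref{colon}), the game $(T_1+T_1):G$ has value $0$ if $G$ is losing and $1+\Nim(G)$ otherwise. Therefore
\[
(T_1:G)+\big((T_1+T_1):G\big)
\]
flips the winner of a $g$-vertex game $G$ using $2g+3$ vertices. By Lemma~\ref{chain}, any flip that contains its input as a subposet needs $2g$ vertices when $G=T_g$, even if it is not a gadget.

\subsection{Gadgets That Use an Input Once}

\begin{thm}\label{lower}
\textup{(a)} Suppose that $f(x)=0$ for some $x$ with $x_j=1$. A gadget that computes $f$ up to size $g$ and has exactly one vertex marked $j$ has more than $g$ vertices. If it is a one-copy gadget, its overhead is at least $g+1-\sum_i x_i\ge g-n+1$.

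\textup{(b)} For every $n$ and $g$ there is an $f$ for which every one-copy gadget computing $f$ up to size $g$ has overhead at least $2^{n/2}-n$.
\end{thm}

\begin{proof}
(a) Take $G_j=T_g$, and $G_i=T_{x_i}$ for $i\ne j$. The resulting game is losing, so by Lemma~\ref{chain} it has at least $g$ vertices outside $G_j$. They come from distinct vertices of the gadget. In a one-copy gadget, exactly $\sum_i x_i-1$ of them come from marked vertices.

(b) A one-copy gadget with at most $m$ vertices is described by a binary relation on $\{1,\dots,m\}$, with $1,\dots,n$ as the marked vertices. There are at most $2^{m^2}$ such gadgets, and there are $2^{2^n}$ functions.
\end{proof}

The hypothesis of (a) holds for some $j$ unless $f$ is $x_1\vee\dots\vee x_n$ or the constant $1$.

\section{Constructing One-Copy Gadgets}

\subsection{Outline of the Construction}

A \emph{controller} is a poset $K$ with $n$ disjoint pairs $F_1,\dots,F_n$ of minimal vertices. For $x\in\{0,1\}^n$, let $K_x$ be the subposet obtained by deleting the pairs $F_j$ with $x_j=0$, and nothing else. In this section we turn any controller into a one-copy gadget that has the same winner as $K_x$. Controllers for Boolean functions are built in Section~\ref{circuits}.

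We will add a referee that punishes a move in $F_j$ when $G_j$ is losing. We must then stop the players from changing the inputs by playing in them. One shared set of towers of heights $1,2,4,\dots$ answers every move in every input, and these towers also answer moves made in one another. This leaves $O(\log g)$ vertices unprotected, and two short towers take care of those.

\subsection{Lemmas on Forbidden Positions}

A \emph{restricted game} is an impartial game in which some positions are declared \emph{forbidden} and the rest are \emph{allowed}. A move is \emph{legal} if it leads to an allowed position. A forbidden position counts as winning. Thus a position is losing exactly when it is allowed and has no move to a losing position. Allowed positions have nim-values, computed from the legal moves. The Sprague--Grundy theorem applies to a sum of restricted games, in which a position is allowed when all of its parts are.

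\begin{lem}\label{exits}
Let $\mathcal X$ be a family of positions of a restricted game, and call a move that leaves $\mathcal X$ an \emph{exit}. Forbid, in addition, each position of $\mathcal X$ that has an exit to a losing position, and then delete all exits. This does not change the winner of any position of $\mathcal X$.
\end{lem}

\begin{proof}
In both games, $X\in\mathcal X$ is losing exactly when it was originally allowed, had no exit to a losing position, and has no move to a losing position of $\mathcal X$. The lemma follows by induction.
\end{proof}

\begin{lem}\label{rank}
In a poset game, forbid the positions of values $0$ and $2$. Then a position of value $1$ gets the new value $0$, and a position of value $v\ge3$ gets the new value $v-2$.
\end{lem}

\begin{proof}
The allowed old values are $1,3,4,5,\dots$. A position has options with every earlier value in this list and no option with its own. By induction, its new value is the number of earlier entries.
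\end{proof}

A \emph{test} on a poset $P$ is a pair $(D,a)$ consisting of a down-set and a natural number. It \emph{fires} at a position $X$ if $\Nim(X\cap D)=a$, where the value is that of the ordinary poset game. The next lemma shows that any list of tests can be enforced. The idea of placing a vertex below everything except the part to be inspected is due to Grier \cite{Grier}, who uses it to inspect one edge of a graph. We need to inspect arbitrary games, and to do so without placing anything below a prescribed set $F$.

\begin{lem}\label{referee}
Let $F$ be a set of minimal vertices of $P$ with $|F|$ even, possibly zero. Let $(D_1,a_1),\dots,(D_m,a_m)$ be tests with $F\subseteq D_i$ and $a_i\le a$, where $a\ge1$. Consider the restricted game on $P$ in which the vertices of $F$ cannot be chosen and a position is forbidden when some test fires. We can add at most $2m+6a+7$ vertices to $P$ to get an ordinary poset game $P^*$ with the same winner.

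The vertices of $F$ are minimal in $P^*$. The poset of new vertices depends only on $a,a_1,\dots,a_m$. The relations of a vertex of $P$ to the new vertices depend only on which of $F,D_1,\dots,D_m$ contain it.
\end{lem}

\begin{proof}
We first reduce to tests for the value $0$. Put two towers $E$ and $E'$ of height $a$ beside $P$, and call the result $P'$. Write $E_t$ and $E'_t$ for their lowest $t$ vertices. List the down-sets
\begin{align*}
&D_i\cup E_{a_i} &&(1\le i\le m),\\
&F\cup E\cup E'_t,\quad F\cup E_t\cup E' &&(0\le t<a),\\
&F\cup E_1
\end{align*}
as $B_1,\dots,B_r$, repeating one if necessary so that $r$ is odd. Forbid a position $X$ of $P'$ when some $X\cap B_i$ is losing.

Suppose that $X$ contains $F\cup E\cup E'$. The sets in the last two lines have the nonzero values $a\oplus t$ and $1$, so $X$ is forbidden exactly when an original test fires. Cutting $E$ or $E'$ to height $t$ is illegal because of the second line, and a move in $F$ is illegal because of the third. So this restricted game on $P'$ has the same winner as the given one on $P$.

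To get $P^*$, add vertices $z_0,z_1$, $y_0,\dots,y_r$ and $\tau_1,\dots,\tau_r$ with the relations
\begin{align*}
z_0<z_1&<p &&\text{for }p\in P'\setminus F,\\
y_i&<p &&\text{for }i\ge1\text{ and }p\in P'\setminus B_i,\\
y_h&<\tau_i &&\text{for }h\ne i.
\end{align*}
This is a partial order because $F$ and the $B_i$ are down-sets. We have added $2a+2r+3\le 2m+6a+7$ vertices in all, and the claims in the second paragraph of the lemma hold by construction.

Let $R$ be the subposet of the $y$'s and $\tau$'s. For $i\ge1$, choosing $y_i$ in $R$ leaves a capped antichain $R^{(i)}$, which has value $2$ and whose options have value at most $1$. Next, let $\rho_t$ be the value of a position of $R$ with all of the $y$'s and $t$ of the $\tau$'s. Since $r+1$ is even, $\rho_0=0$. For $t\ge1$, the values of the options are $\rho_{t-1}$, $1$ and $2$. So $\rho_t$ is $3$ for odd $t$ and $0$ for even $t$, which is also a case of a formula in \cite{FGGKT}. Hence $\Nim(R)=3$, and every option of $R$ other than the $R^{(i)}$ has value at most $1$.

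Take a position of $P^*$ that contains $Z=\{z_0,z_1\}$ and meets $R$ in $R'$. Choosing $z_0$ or $z_1$ leaves $R'$ beside some isolated vertices, and the two choices give opposite parities. So there is a winning move in $Z$ exactly when $\Nim(R')\le1$.

Now consider the positions $X\cup Z\cup R^{(i)}$, where $X$ is a position of $B_i$. A move in $Z$ loses, and a move in $R^{(i)}$ loses to a reply in $Z$. By Lemma~\ref{exits}, such a position has the same winner as the ordinary game $X$.

Finally, consider the positions $X\cup Z\cup R$, where $X$ is a position of $P'$. In the same way, all moves in $Z\cup R$ lose, except possibly $y_1,\dots,y_r$. The move $y_i$ leads to $(X\cap B_i)\cup Z\cup R^{(i)}$, so it wins exactly when $X\cap B_i$ is losing. By Lemma~\ref{exits}, $P^*$ has the same winner as the restricted game on $P'$.
\end{proof}

\subsection{Attaching the Games to a Controller}

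\begin{thm}\label{attach}
Let $K$ be a controller and let $F=F_1\cup\dots\cup F_n$. Let $G_1,\dots,G_n$ have at most $g$ vertices each, and let $L=2^k\ge g+3$. The following procedure gives a poset game with the same winner as $K_x$.
\begin{enumerate}
\item Put $K$ and the games $H_j=T_3:G_j$ side by side. Let $H=H_1\cup\dots\cup H_n$.
\item Beside them put towers $S_0,\dots,S_{k-1}$, where $S_i$ has height $2^i$. Add a vertex $\sigma$ above all of these towers.
\item For $1\le i<k$, add a vertex $u_i$ above $H$ and above every $S_h$ with $h\ne i$. Let
\[
B=H\cup S_1\cup\dots\cup S_{k-1},\qquad N=S_0\cup\{\sigma,u_1,\dots,u_{k-1}\}.
\]
\item Let $M$ be the least power of two greater than $2n+k+1$. Add a tower $A$ of height $M-1$ and a tower $A'$ of height $M$, both above all of $B$.
\item Add a vertex $w$ above $B\cup N\cup A$ and below $K\setminus F$, and close under transitivity. Call the result $P$.
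\item Apply Lemma~\ref{referee} to $P$, with the empty set in the role of $F$, and with the tests $(H_j\cup F_j,0)$ and $(H_j\cup F_j,2)$ for $1\le j\le n$.
\end{enumerate}
\end{thm}

\begin{proof}
The sets $H_j\cup F_j$ are down-sets of $P$, so step 6 is valid. It remains to find the winner of the restricted game on $P$.

\medskip\noindent\emph{The inputs.}
Let $Q$ be the restricted game on $H\cup F$. It is the sum of the restricted games on the posets $H_j+F_j$. A position of $H_j+F_j$ has ordinary value at most $g+4$. If it is allowed, its new value is at most $g+2$ by Lemma~\ref{rank}. Since $L$ is a power of two, every allowed position of $Q$ has value less than $L$.

Suppose that $H$ is intact. If $x_j=0$, then $\Nim(H_j)=3$, so a test for $j$ fires exactly when just one vertex of $F_j$ remains. There is then no legal move in $F_j$ from an allowed position. If $x_j=1$, then $\Nim(H_j)\ge4$, so no test for $j$ fires. A move in $F_j$ then changes only the last binary digit of the ordinary value, and by Lemma~\ref{rank} the same is true of the new value. Thus, while $H$ is intact, a legal move in $F$ changes only the last digit of the value of $Q$.

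\medskip\noindent\emph{The long towers.}
We claim that from an allowed position containing $B\cup N$, no move in $B$ leads to a losing position. Every such move removes $A$, $A'$, $w$ and $K\setminus F$.

A legal move in $H$ also removes every $u_i$. It leaves a position of $Q$ beside $(S_0+\dots+S_{k-1}):\{\sigma\}$. The options of the sum of the towers have exactly the values $0,\dots,L-2$, so by (\ref{colon}) this second game has value $L$. The total is therefore not $0$.

A move in $S_i$, where $i\ge1$, removes $\sigma$ and every $u_h$ except $u_i$. It leaves a position of $Q$ of some value $q<L$, towers of total value $t<L$, and the vertex $u_i$. The $2^i$ digit of $t$ is $0$. We will find a legal reply that removes $u_i$ and makes the two values equal, and such a reply wins. If $q\ne t$, let $2^h$ be the highest digit in which they differ.

\smallskip
Case 1: $q=t$. The reply is $u_i$ itself.

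\smallskip
Case 2: $q\ne t$ and $h\ne i$. The tower $S_h$ is intact. Cut it to height $2^h\oplus q\oplus t$, which is less than $2^h$. This removes $u_i$ and changes $t$ to $q$.

\smallskip
Case 3: $q\ne t$ and $h=i$. Then $t<q$, so $Q$ has a legal move to the value $t$. This move changes a digit other than the last, so it is not in $F$. It is therefore in $H$, and it removes $u_i$.

\smallskip
This proves the claim. Now apply Lemma~\ref{exits} to the positions that contain $B$. We get a restricted game on $P\setminus B$ with the same winner. The tests, and the positions reached by exits, involve only $B\cup F\cup N$. So whether a position is now forbidden depends only on its intersection with $F\cup N$. By the claim, a position containing $N$ is forbidden exactly when just one vertex remains of some $F_j$ with $x_j=0$.

\medskip\noindent\emph{The short towers.}
In this game on $P\setminus B$, the tower $A'$ is a separate summand of value $M$. Let $Q'$ be the restricted game on $F\cup N$. It has $2n+k+1$ vertices, so its allowed positions have values less than $M$. For each position $Y$ of $K_x$, consider the allowed position
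\[
\widehat Y=Y\cup N\cup A\cup\{w\}\cup\bigcup_{j\,:\,x_j=0}F_j .
\]
Its legal moves in $K$ are exactly the moves of $Y$ in $K_x$. Any other legal move removes $w$ and $K\setminus F$, and leaves a position of $Q'$ beside a tower of height less than $M$. The result has value less than $M$.

The moves in $A\cup\{w\}$ are all legal. They leave $Q'$ alone and give the tower each height from $0$ to $M-1$, so they reach every value less than $M$. By induction on $Y$, the value of $\widehat Y$ is $M+\Nim(Y)$. The whole game thus has value $(M+\Nim(K_x))\oplus M$, which is $0$ exactly when $K_x$ is losing.
\end{proof}

\begin{lem}\label{size}
The procedure in Theorem~\ref{attach} defines a one-copy gadget with overhead at most $L+|K|+15n+5k+22$.
\end{lem}

\begin{proof}
Every step treats all vertices of $G_j$ alike, and no step depends on the order within $G_j$. The first three steps add $|K|+3n$, $L$ and $k-1$ vertices. Steps 4 and 5 add $2M\le4(2n+k+1)$, and step 6 adds at most $4n+19$.
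\end{proof}

\section{Reduction of Boolean Circuits to Controllers}\label{circuits}

\subsection{Constructing a Controller}

We use a variant of Geography \cite{Schaefer} as an intermediate step. A \emph{board} is a directed acyclic graph with a start node. We require that it have no \emph{shortcuts}: if $u\to v$ is an arc, there is no longer path from $u$ to $v$. Nodes other than the start may carry a label $(j,b)$ with $b\in\{0,1\}$, and some pairs of nodes other than the start are declared to be in \emph{conflict}. The size of the board is the number of nodes plus the number of conflicts.

On input $x$, two players take turns moving a token along the arcs, beginning at the start node. The token may not enter a node labeled $(j,b)$ if $x_j=b$. It also may not enter a node in conflict with one already visited. The board \emph{computes} $f$ if the first player can force the last move exactly when $f(x)=1$.

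\begin{lem}\label{board}
If a board of size $s$ computes $f$, there is a controller $K$ with $O(s+n)$ vertices such that $K_x$ is winning exactly when $f(x)=1$.
\end{lem}

\begin{proof}
Let $\mathcal W$ consist of the conflict pairs, the nonempty sets of children of nodes, and the sets of parents of nodes that are neither the start nor its children. We may assume that every node can be reached from the start, so these sets are nonempty. None of them contains the start.

Form a poset $P$ whose minimal vertices are the nodes other than the start, together with $n$ new pairs $F_1,\dots,F_n$. Put a cap $c_W$ over each $W\in\mathcal W$ and a cap $d_j$ over each $F_j$. Let $F=\bigcup F_j$. Obtain $K$ from Lemma~\ref{referee} with this $F$ and the following $O(s+n)$ tests:
\begin{enumerate}
\item[(i)] $(F\cup\{d_j\},\,0)$ for each $j$;
\item[(ii)] $(F\cup\{d_j,v\},\,1+b)$ for each node $v$ labeled $(j,b)$;
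\item[(iii)] $(F\cup W\cup\{c_W\},\,|W|\bmod 2)$ for each $W\in\mathcal W$;
\item[(iv)] $(F\cup W\cup\{c_W,v\},\,2)$ for each node $v$ that is neither the start nor a child of it, where $W$ is its set of parents.
\end{enumerate}
The pairs stay minimal, so $K$ is a controller. By the second paragraph of Lemma~\ref{referee}, $K_x$ is exactly what that lemma produces if the pairs with $x_j=0$ are first deleted from $P$, from $F$ and from the tests. We analyze the corresponding restricted game. Its remaining pairs cannot be chosen, and in a test that omits $d_j$, the pair $F_j$ contributes $0$.

The component containing $d_j$ has value $1+x_j$. Choosing $d_j$ would change this to $0$, so (i) makes that move illegal. The value in (ii) is then $0$ or $3$ while $v$ is present, and $1+x_j$ once $v$ is chosen. So (ii) forbids choosing $v$ exactly when $x_j=b$.

Test (iii) fires exactly when $c_W$ is gone and an even number of nodes of $W$ have been chosen. It forbids choosing $c_W$, permits a first node of $W$, and forbids a second. Test (iv) fires exactly when $v$ has been chosen and $c_W$ is present. So it forbids choosing $v$ before one of its parents.

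No test fires at the beginning. Suppose that the moves so far form a path $v_0,\dots,v_t$ from the start node $v_0$. The next legal move must be a child of some $v_i$. If $i<t$, it would be a second child of $v_i$, so in fact $i=t$. Conversely, a path in a graph without shortcuts never contains two children or two parents of one node. So every child of $v_t$ that respects the labels and conflicts is a legal move. The restricted game is therefore the game on the board.
\end{proof}

\subsection{Reducing Circuits to Boards}

Below, the size of a Boolean circuit with AND, OR and NOT gates counts its gates and wires.

\begin{thm}\label{main}
Let $L$ be the least power of two with $L\ge g+3$.

\textup{(a)} If $f$ has a circuit of size $s$, then a one-copy gadget computes $f$ up to size $g$ with overhead $L+O(s+n+\log g)$. It can be built from the circuit in time polynomial in $s$, $n$ and $g$.

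\textup{(b)} The least overhead of a one-copy gadget computing $f$ up to size $g$, maximized over all $f$ of $n$ variables, is $\Theta(g+2^{n/2})$.

\textup{(c)} A family of functions $(f_n)$ has one-copy gadgets with overhead polynomial in $n$ and $g$ if and only if it is in $\mathrm{PSPACE}/\mathrm{poly}$.
\end{thm}

\begin{proof}
By Theorem~\ref{attach} and Lemmas~\ref{size} and~\ref{board}, a board of size $s$ gives overhead $L+O(s+n+\log g)$, and every step takes polynomial time. So for the upper bounds we only need boards.

(a) Rewrite the circuit with NAND gates, with a gate as the output and with statements ``$x_j=b$'' as the leaves. Draw arcs from each gate to its inputs, start at the output, and give the leaf ``$x_j=b$'' the label $(j,b)$. A true leaf cannot be entered, and a false leaf is a losing position. By induction, a gate is a winning position exactly when one of its inputs is false, that is, when the gate is true. Inserting two one-input NAND gates on every wire removes all shortcuts and keeps the size $O(s)$.

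(b) The size of a board does not count its arcs, so we can use the known fact that $O(2^{n/2})$ gates of unbounded fan-in suffice for every function \cite{Dancik}. Explicitly, split $x$ into halves $x'$ and $x''$. For each possible value $\beta$ of $x''$, one NAND of leaves computes ``$x''\ne\beta$''. For each possible value $\alpha$ of $x'$, take the NAND of the leaves that say $x'=\alpha$ and of the gates ``$x''\ne\beta$'' with $f(\alpha,\beta)=0$. This gate is false exactly when $x'=\alpha$ and $f(x)=1$, so the NAND of these gates over all $\alpha$ is $f$. The two halves use different leaves, so there are no shortcuts. This is a board of size $O(2^{n/2})$.

For the lower bound, Theorem~\ref{lower} gives $g$ for the function $\neg x_1$, and $2^{n/2}-n$ for some function. The larger of these is $\Omega(g+2^{n/2})$.

(c) If the family is in $\mathrm{PSPACE}/\mathrm{poly}$, the construction of Stockmeyer and Meyer \cite{SM} writes $f_n(x)$ as
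\[
\exists p_1\,\forall p_2\cdots\forall p_{2r}\ \varphi(x,p),
\]
where $r$ and the size of the circuit $\varphi$ are polynomial in $n$. After the start node, put $2r$ levels, where level $i$ has the two nodes ``$p_i=0$'' and ``$p_i=1$''. Follow them with a level of one node, and then with the output gate of the graph built for $\varphi$ in (a). Include all arcs between consecutive levels. Put each leaf ``$p_i=b$'' in conflict with the level node ``$p_i=b$''. The players now choose $p$ in turn, and the token reaches the output gate with the first player to move. Again exactly the true leaves are blocked, so this board computes $f_n$.

Conversely, take the gadget for $g=1$ as advice. Substitute $T_{x_j}$ for $G_j$ and search the game tree in polynomial space.
\end{proof}

For a fixed $f$ other than OR and the constant $1$, Theorems~\ref{lower} and~\ref{main} place the least overhead between $g-O(1)$ and $2g+O(\log g)$. When $g+3$ is a power of two, it is $g+O(\log g)$.

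\section{Removing the Bound on the Size}

We now ask for a single gadget that works for games of every size. A second copy of each input takes the place of the long towers.

\begin{thm}\label{two}
Let $f$ be any Boolean function. Put $\mu_j=0$ if $f$ does not depend on $x_j$. Otherwise, put $\mu_j=1$ if $x_j=1$ forces $f(x)=1$, and $\mu_j=2$ if it does not. Every gadget that computes $f$ for all sizes uses at least $\mu_j$ copies of $G_j$. Some such gadget uses exactly $\mu_j$ copies for every $j$.
\end{thm}

\begin{proof}
If $f$ depends on $x_j$, a copy of $G_j$ is needed. If $\mu_j=2$, one copy is impossible by Theorem~\ref{lower}(a), with $g$ larger than the gadget.

For the construction, it is enough to compute every function with two copies of each input. Indeed, $f$ is the OR of the variables with $\mu_j=1$ and of a function of the variables with $\mu_j=2$. Stacking computes this OR, and $T_0$ and $T_1$ compute the constants.

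Let $J_m$ be a stack of $m$ two-vertex antichains. By (\ref{colon}) and induction, a move in its $i$th level gives the value $i$. For $0\le c<2^n$, let $U_c=T_c:J_{2^n-1-c}$. The values of its options are exactly the numbers less than $2^n$ other than $c$. So
\[
\Nim(U_c:G)=
\begin{cases}
c&\text{if $G$ is losing,}\\
2^n-1+\Nim(G)&\text{if $G$ is winning.}
\end{cases}
\]
Let $P$ be the sum of the $2n$ games $U_0:G_j$ and $U_{2^{j-1}}:G_j$. Call the copies of the $U_c$ the \emph{bases}. For $\xi\in\{0,1\}^n$, let $\gamma(\xi)=\sum_{j:\,\xi_j=0}2^{j-1}$. Apply Lemma~\ref{referee} with $F$ empty and the following tests:
\begin{enumerate}
\item[(i)] $(U_c,a)$ for each base $U_c$ and each $a<2^n$ with $a\ne c$;
\item[(ii)] $(P,\gamma(\xi))$ for each $\xi$ with $f(\xi)=1$;
\item[(iii)] $(P\setminus(U_c:G_j),\,\gamma(\xi)\oplus c)$ for each $\xi$ with $f(\xi)=1$, each $j$ with $\xi_j=0$, and each of the two summands $U_c:G_j$.
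\end{enumerate}
The result is a gadget that does not depend on the sizes of the games. The only effect of (i) is to make all moves in the bases illegal.

Call a position \emph{balanced} if its bases are intact and, for each $j$, what remains of the two copies of $G_j$ has the same value in both. Its \emph{type} $\xi$ has $\xi_j=1$ when this value is nonzero. A balanced position has ordinary value $\gamma(\xi)$. Leaving out a summand $U_c:G_j$ changes this to $\gamma(\xi)\oplus c$ if $\xi_j=0$, and to at least $2^n$ if $\xi_j=1$. Since $\gamma$ is injective, a balanced position is forbidden, and hence winning, exactly when $f(\xi)=1$.

We show by induction that a balanced position with $f(\xi)=0$ is losing. A legal move changes the value of one copy of some $G_j$ from $v$ to $v'\ne v$. If $v'>v$, reply in the same copy and restore the value $v$. If $v'<v$, reply by bringing the other copy to $v'$. Either reply gives a smaller balanced position, say of type $\xi'$.

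Suppose that $f(\xi')=1$. Then the type has changed, so $v'=0$, $\xi'_j=0$, and the reply was made in the other copy. The test (iii) for $\xi'$ that omits the summand of the reply fires after the reply. It cannot see the reply, so it already fired before it. This contradicts the legality of the first move. So $f(\xi')=0$, and the reply wins by induction.

The starting position is balanced of type $x$, so the gadget computes $f$.
\end{proof}

\section{Future Work}

When $g$ is just above a power of two, our bounds on the overhead for a fixed function differ by a factor of two. The rounding enters because the nim-sum of two values at most $g$ can be almost $2g$. We do not know whether it is necessary, even for the AND of two games. The gadgets of Theorem~\ref{two} have overhead $O(n2^n)$, and it would be interesting to know whether two copies can be combined with an overhead that is linear in the circuit size and independent of $g$.

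\end{document}
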